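# Truth-Tracking with an Explicit Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baltag, Gierasimczuk and Smets proved that conditioning and lexicographic revision are universal: with a suitable prior plausibility relation, they identify in the limit every epistemic space that any method identifies. We give a short, self-contained proof in which the prior is defined by a formula. Give the worlds arbitrary positive weights with a finite sum, and rank each world by the total weight of the worlds that its data can never exclude. Convergence to the truth then follows from one inequality. The prior depends neither on a successful learner nor on a choice of tell-tale sets. The same inequality also proves that conditioning solves every solvable inductive problem.

*Keywords:* Belief Revision, Formal Learning Theory, Identification in the Limit, Plausibility Order

## Introduction

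An agent who learns by belief revision has little freedom. She ranks the possible worlds before inquiry begins, and her revision policy dictates every conjecture from then on. Does this discipline cost her any learning power? The main theorem of Baltag, Gierasimczuk and Smets [5, Theorems 1 and 2], which goes back to [3, 7], says that for conditioning and lexicographic revision it does not. The difficulty lies in finding the initial ranking, which in general cannot be well-founded.

We know of two earlier constructions. The first [5] starts from a successful learner, extracts locking sequences and tell-tale sets, and enlarges these to 'ordering tell-tales'. These define a relation on worlds, which is shown to be acyclic by an induction with several cases. Its transitive closure is then extended to a total order. The second [4] treats arbitrary inductive problems topologically. It refines a partition into locally closed sets to a 'pseudo-stratification', and it too must exclude cycles to obtain an order. More recently, Baccini et al. [2] have characterized the priors with which the two policies succeed.

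Here we assign a real number to each world and compare the numbers. There is then no acyclicity to prove and no order to extend, and tell-tales need not be coordinated with one another. Learnability is used only once, at the actual world, after the prior has been fixed.

Several ingredients are old. Lemma 1 is the necessity of Angluin's tell-tale condition [1], and we prove it by the diagonal argument of Blum and Blum [6]. Waiting until finitely many rivals have been refuted is a standard step in [1, 8] and in [5]. That the two policies agree on true data is observed in [5]. Obtaining a numerical ranking by summing weights over a countable family is familiar from utility theory [see, e.g., 9]. What we add is the prior of Definition 6 and its analysis, together with the variant in Section 4. No result from the literature is assumed.

## 1. Notation and basic definitions

We use the framework of [5].

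**Definition 1.** An *epistemic space* $\mathbb S=(S,\mathcal O)$ consists of a set $S$ of worlds and a family $\mathcal O\subseteq\mathcal P(S)$ of observable properties, both at most countable. For $s\in S$ we put $\mathcal O_s=\{p\in\mathcal O\mid s\in p\}$.

**Definition 2.** A *plausibility relation* is a total preorder $\preceq$ on $S$. Its strict part $s\prec t$ is read '$s$ is more plausible than $t$'. For $X\subseteq S$ we put $\min_\preceq X=\{s\in X\mid s\preceq t\text{ for all }t\in X\}$.

**Definition 3.** A *data sequence* $\sigma$ is a finite sequence of members of $\mathcal O$. We write $\bigcap\sigma$ for the intersection of its terms, with $\bigcap\lambda=S$ for the empty sequence $\lambda$. We call $\sigma$ *sound for* $s$ if $s\in\bigcap\sigma$.

A *stream for* $s$ is an infinite sequence $\vec O=(O_0,O_1,\dots)$ that lists only members of $\mathcal O_s$ (soundness) and lists all of them (completeness).

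Concatenation is written $*$. When a stream is given, we put
$$\vec O[n]=(O_0,\dots,O_{n-1}),\qquad E_n=\bigcap\vec O[n].$$
Thus $E_n$ is the set of worlds not yet excluded at stage $n$, and $E_0\supseteq E_1\supseteq\cdots$. Since $\mathcal O$ is countable, every non-empty data sequence that is sound for a world can be continued to a stream for that world.

## 2. Learning and belief-revision methods

**Definition 4.** A *learning method* $L$ on $\mathbb S$ assigns a conjecture $L(\sigma)\subseteq S$ to each data sequence $\sigma$. It *identifies $\mathbb S$ in the limit* if, for every $s\in S$ and every stream $\vec O$ for $s$, we have $L(\vec O[n])=\{s\}$ for all large $n$. The space is *learnable* if such an $L$ exists.

**Definition 5.** On receiving $p\in\mathcal O$:

- *conditioning* (`Cond`) discards the worlds outside $p$ and restricts the current relation to the remaining ones;
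- *lexicographic revision* (`Lex`) makes every world in $p$ strictly more plausible than every world outside $p$, and preserves the current relation within $p$ and within $S\setminus p$.

For either policy $R$ and a prior plausibility relation $\preceq$, let $L_R^\preceq(\sigma)$ be the set of most plausible worlds after revising by the terms of $\sigma$ in turn. The policy is *universal* if every learnable space has a prior $\preceq$ for which $L_R^\preceq$ identifies it in the limit.

On consistent data the two policies make the same conjectures, so we can treat them together.

**Proposition 1.** *If $\bigcap\sigma\neq\emptyset$, then $L^\preceq_{\mathtt{Cond}}(\sigma)=L^\preceq_{\mathtt{Lex}}(\sigma)=\min_\preceq\bigcap\sigma$.*

*Proof.* For `Cond` this is immediate. For `Lex` it suffices to show that, after $\sigma$, the worlds of $\bigcap\sigma$ keep their prior order and strictly precede all other worlds. This holds for $\lambda$. Suppose it holds for $\sigma$, and revise by $p$. The worlds of $p\cap\bigcap\sigma$ keep their order, since they all lie in $p$. They now strictly precede the worlds outside $p$. They already strictly preceded the worlds of $p\setminus\bigcap\sigma$, and these comparisons are preserved. ■

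## 3. Convergence to truth

For a world $s$, let
$${\uparrow}s=\{u\in S\mid \mathcal O_s\subseteq\mathcal O_u\}.$$
These are the worlds that no observation made in $s$ can exclude.

By a *weighting* of a countable set we mean an assignment of numbers $\mu(x)>0$ to its elements with a finite sum, for instance $2^{-k}$ to the $k$-th element. We write $\mu(X)=\sum_{x\in X}\mu(x)$. As for any finite measure, $\mu(X_n)\to\mu(\bigcap_n X_n)$ whenever $X_0\supseteq X_1\supseteq\cdots$. Indeed, the weight outside a large finite set is as small as we please, and on that finite set $X_n$ eventually agrees with the intersection.

**Definition 6.** Given a weighting $\mu$ of $S$, the *weighted prior* is
$$s\preceq t\quad\text{iff}\quad\mu({\uparrow}s)\ \ge\ \mu({\uparrow}t).$$

This is a total preorder, since it compares real numbers. To see that it works, we need one consequence of learnability.

**Lemma 1.** *Let $\mathbb S$ be learnable and let $\vec O$ be a stream for $s$. For all large $n$, every $t\in E_n\setminus\{s\}$ satisfies $s\notin{\uparrow}t$.*

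*Proof.* Let $L$ identify $\mathbb S$, and suppose the claim fails. As the sets $E_n$ decrease, each of them then contains some $t\ne s$ with $\mathcal O_t\subseteq\mathcal O_s$.

Let $\sigma$ be any non-empty data sequence sound for $s$. By completeness $\bigcap\sigma$ includes some $E_n$, so $\sigma$ is sound for such a world $t$. Continue $\sigma$ along a stream for $t$ until $L$ conjectures $\{t\}$. This gives a finite extension $\sigma^+$ of $\sigma$ with $L(\sigma^+)\neq\{s\}$. It is still sound for $s$, because $\mathcal O_t\subseteq\mathcal O_s$.

Now put $\tau_0=\lambda$ and $\tau_{k+1}=(\tau_k*O_k)^+$. The union of the $\tau_k$ is sound for $s$ and contains every $O_k$, so it is a stream for $s$. On it the conjecture of $L$ differs from $\{s\}$ infinitely often, a contradiction. ■

**Theorem 1.** *Conditioning and lexicographic revision are universal. In fact, with any weighted prior, both identify any learnable space in the limit.*

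*Proof.* Let $\mathbb S$ be learnable and let $\vec O$ be a stream for $s$. By soundness and completeness, the sets $E_n$ decrease to ${\uparrow}s$. Hence $\mu(E_n)<\mu({\uparrow}s)+\mu(s)$ for all large $n$.

Take $n$ large enough for this and for Lemma 1, and let $t\in E_n\setminus\{s\}$. The data observed so far hold in $t$, so ${\uparrow}t\subseteq E_n$. By Lemma 1, $s\notin{\uparrow}t$, whereas $s\in E_n$. Therefore
$$\mu({\uparrow}t)\ \le\ \mu(E_n)-\mu(s)\ <\ \mu({\uparrow}s),$$
that is, $s\prec t$. Thus $\min_\preceq E_n=\{s\}$ for all large $n$. By Proposition 1, this is the conjecture of both policies. ■

The constructions in [5] yield a linear order, although universality asks only for a preorder. Since the inequality above is strict, we obtain a linear order too by breaking ties according to any enumeration of $S$.

The weighted prior can fail to be well-founded, and the example from [5, Theorem 4] shows why it must. Let $S=\{s_0,s_1,\dots\}$, with observables $p_k=\{s_0,\dots,s_k\}$. This space is learned by conjecturing $\{s_k\}$ for the least $k$ such that $p_k$ has been seen. Here ${\uparrow}s_k=p_k$, so every weighting gives
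$$s_0\succ s_1\succ s_2\succ\cdots.$$
No other prior works for either policy. A stream for $s_{k+1}$ never excludes $s_k$, so Proposition 1 forces $s_{k+1}\prec s_k$.

## 4. Learning the answer to a question

The proof of the main theorem is complete. We now show that the same inequality gives the more general universality theorem of [4], if we weight data sequences in place of worlds.

In this section we adopt the conventions of [4]. The set $S$ may be uncountable, while $\mathcal O$ remains countable. A stream for $s$ must be sound, but is complete as soon as every $p\in\mathcal O_s$ includes some $E_n$.

**Definition 7.** A *question* is a partition of $S$ into *answers*, and $A_s$ is the answer containing $s$. A method $L$ *solves* the question if, on every stream for every $s$, we have $\emptyset\ne L(\vec O[n])\subseteq A_s$ for all large $n$.

An agent who conditions on $E_n$ *believes* $A$ if there is $u\in E_n$ such that all $t\in E_n$ with $t\preceq u$ lie in $A$.

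**Theorem 2.** *If some method solves a question, then there is a prior such that, on every stream for every world $s$, the conditioning agent believes $A_s$ at all large stages.*

*Proof.* Let $L$ solve the question. Replacing each non-empty conjecture that lies within an answer by that answer, we may assume that $L$ converges to $A_s$ itself on streams for $s$. Fix a weighting $\mu$ of the countable set of data sequences. For $X\subseteq S$ let
$$M(X)=\{\sigma\mid L(\sigma*\tau)=L(\sigma)\text{ for all }\tau\text{ with }X\subseteq\textstyle\bigcap\tau\}.$$
Note that $X\subseteq Y$ implies $M(X)\subseteq M(Y)$. Write $M_t=M(\{t\})$, and put $s\preceq t$ iff $\mu(M_s)\ge\mu(M_t)$. By continuing $\sigma$ to a stream for $t$, we see that
$$\text{if }\sigma\in M_t\text{ is non-empty and sound for }t,\text{ then }L(\sigma)=A_t.\tag{$\dagger$}$$

Let $\vec O$ be a stream for $s$. Some non-empty $\sigma$ sound for $s$ lies in $M_s$ (a locking sequence [6]). Otherwise each such $\sigma$ has an extension $\sigma^+$, sound for $s$, with $L(\sigma^+)\neq L(\sigma)$. The recursion in Lemma 1 then builds a stream for $s$ on which $L$ does not converge. So fix such a $\sigma\in M_s$. By $(\dagger)$, $L(\sigma)=A_s$.

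For every $\tau$ sound for $s$, we eventually have $E_n\subseteq\bigcap\tau$. Hence the sets $M(E_n)$ decrease to $M_s$. For all large $n$, then, $E_n\subseteq\bigcap\sigma$ and $\mu(M(E_n))<\mu(M_s)+\mu(\sigma)$. For such $n$, let $t\in E_n\setminus A_s$. Then $M_t\subseteq M(E_n)$ and $\sigma\in M(E_n)$, while $\sigma\notin M_t$ by $(\dagger)$. Therefore
$$\mu(M_t)\ \le\ \mu(M(E_n))-\mu(\sigma)\ <\ \mu(M_s).$$
So every $t\in E_n$ with $t\preceq s$ lies in $A_s$, and $A_s$ is believed. ■

## 5. Conclusions and perspectives

The universality of conditioning and lexicographic revision comes down to a comparison of weights. As evidence accumulates, the weight of the surviving worlds falls towards the score $\mu({\uparrow}s)$ of the actual world. From some stage on, the score of every surviving rival falls short of that weight by at least the fixed amount $\mu(s)$.

The argument also shows that an agent need not be handed a successful learner in order to choose her prior. The inclusions between the sets $\mathcal O_s$ and an arbitrary weighting determine a prior that succeeds whenever any method does. The prior of Theorem 2, by contrast, is built from a given solver. We leave open whether it can be replaced by an equally simple formula that mentions only the space and the question.
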